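# The Radii of Smallest Intersecting Balls

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask which real numbers occur as the radius of the smallest ball intersecting finitely many convex objects with rational data, the dimension being unrestricted. For polytopes, reduced polytopes, axis-aligned boxes and ellipsoids the answer is the same: $\rho>0$ occurs if and only if $\rho^2$ is algebraic and is the smallest real root of its minimal polynomial. Every such radius is attained by axis-parallel unit segments, by two ellipsoids, and by three polytopes. The optimal values of the soft-margin problem for points, and in particular the costs of geometric medians, turn out to be exactly the reciprocals of these radii. The soft-margin problem for boxes attains every positive algebraic number. An effective form of our construction shows that comparing the radius with 1 is PosSLP-hard, and at least as hard as mean-payoff games, already for axis-parallel unit segments.

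## 1 Introduction

Given compact convex sets $\Omega_1,\dots,\Omega_n\subset\mathbb R^d$, the *smallest intersecting ball* (SIB) problem and its soft-margin variant (Soft-SIB) ask for

$$
r^*=\min_z\max_i\operatorname{dist}(z,\Omega_i),\qquad
\alpha^*=\min_{z,\ r\ge0}\ r+C\sum_{i=1}^n\max\{0,\operatorname{dist}(z,\Omega_i)-r\}.
$$

Zheng and Tan [1, 2] gave approximation algorithms for convex polytopes, reduced polytopes, axis-aligned bounding boxes (AABBs), balls and ellipsoids. A reduced polytope consists of the convex combinations of given points with all coefficients at most a given bound. We call an object of these five types *rational* if its defining data are rational. The penalty $C>0$ is also rational, objects may be repeated, and optimal values are assumed positive.

SIB unifies the smallest enclosing ball of points and the distance between two polytopes. In both special cases $r^{*2}$ is rational and can be computed in polynomial time [3]. We ask what the exact answer can be in general.

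Two triangles suggest what to expect. The SIB of the three sides of the triangle $(0,0),(1,0),(0,1)$ is its incircle, of radius $1-\sqrt2/2$. The conjugate $1+\sqrt2/2$ is the radius of an excircle, and it is larger. Next, take a triangle with sides $a,b,c$, area $\Delta$ and angles below $120^\circ$. The least total distance to its vertices has square $\frac12(a^2+b^2+c^2)+2\sqrt3\Delta$. Changing the sign of $\sqrt3$ gives a smaller number, which is nonnegative by Weitzenböck's inequality. We show that both patterns persist in all dimensions and that they are the only restrictions.

**Definition.** A number $\rho>0$ is *admissible* if $\rho^2$ is algebraic and is the smallest real root of its minimal polynomial over $\mathbb Q$.

For example, $\sqrt[3]2$ and $\sqrt2-1$ are admissible, whereas $\sqrt[4]2$, $\sqrt2+1$ and the golden ratio are not.

**Table 1.** The exact sets of optimal values for rational inputs.

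| Problem | Input | Values that occur | Section |
|---|---|---|---|
| SIB | Points, or two polytopes | Square roots of rationals | classical |
| SIB | Segments, AABBs, polytopes, reduced polytopes, mixed inputs | Admissible numbers | 4.1 |
| SIB | Ellipsoids (two suffice) | Admissible numbers | 4.2 |
| SIB | Three polytopes | Admissible numbers | 4.3 |
| SIB | Balls | Admissible numbers of degree at most 2 | 4.4 |
| Soft-SIB | Points | Reciprocals of admissible numbers | 5.1 |
| Soft-SIB | AABBs, polytopes | Positive algebraic numbers | 5.2 |

***Contributions.*** We prove both directions of every non-classical row of Table 1. The restriction on $r^*$ applies to all convex quadratically constrained programs over $\mathbb Q$. For the converses, we prescribe the conjugates of an optimal solution, construct a real instance compatible with all of them, and perturb it to a rational instance with exactly the same value. The construction for segments is effective and yields the hardness result.

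***Related Work.*** Exact SIB algorithms are known in the plane [4, 5]. The closest arithmetic results concern the *degree* of an optimum. Bajaj [6] showed that the geometric median of five points need not be expressible by radicals. Nie and Ranestad [7] computed the generic algebraic degree of quadratically constrained programs, and Draisma et al. [8] studied that of nearest-point problems. These results do not determine which numbers occur, and we know of no earlier characterization for SIB or for the geometric median. Slot, Steurer and Wiedmer [9] use the uniqueness of a real root to study irrational minimizers of univariate convex polynomials, an argument related to our Theorem 2. Our statements resemble Lind's characterization of the spectral radii of primitive integer matrices as the Perron numbers [10], except that non-real conjugates are unrestricted here.

PosSLP, the problem of deciding whether an integer given by a straight-line program is positive, was introduced by Allender et al. [11]. Tarasov and Vyalyi [12] reduced it to semidefinite feasibility. Bodirsky, Loho and Skomra [13] did the same for mean-payoff and stochastic games, building on an encoding of Schewe [14] that we also use. Our proofs further borrow the classical ideas of exact penalties [15] and secular equations [16].

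***Outline.*** Section 2 collects algebraic tools. Section 3 treats general quadratic programs. Sections 4 and 5 determine the values of SIB and Soft-SIB. Section 6 concerns exact computation, and Section 7 concludes.

## 2 Number fields and rational cones

### 2.1 Number fields

Let $K\subset\mathbb R$ be a number field. Its *places* are its real embeddings, together with one embedding from each complex conjugate pair. Place $0$ is the inclusion. We write $x_\sigma$ for the image of a scalar at place $\sigma$, and $p^\sigma$ for that of a vector.

Let $K_{\mathbb R}$ be the product of one copy of $\mathbb R$ for each real place and one copy of $\mathbb C$ for each complex place. Under $x\mapsto(x_\sigma)_\sigma$, a $\mathbb Q$-basis of $K$ becomes an $\mathbb R$-basis of $K_{\mathbb R}$. In particular, $K$ is dense in $K_{\mathbb R}$. The pairing $\langle x,y\rangle=\sum x_iy_i$ never involves complex conjugation.

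**Lemma 1.** *Let $F\subseteq K\subset\mathbb R$ be number fields. If the inclusion is the only real embedding of $K$ that fixes $F$, then every real embedding of $F$ extends to a real embedding of $K$.*

*Proof.* A real embedding of $F$ has $[K:F]$ extensions, and the non-real ones come in pairs. The hypothesis makes $[K:F]$ odd, so some extension is always real. ∎

By the Tarski–Seidenberg theorem [17], the optimal value of a semialgebraic problem with rational data is algebraic. So are the coordinates of an optimal solution when it is unique.

### 2.2 Cones, squares and symmetry

We use four elementary facts.

- **(F1)** A vector interior to the convex cone generated by a set is a strictly positive combination of finitely many members that span the space, and conversely. This property survives small perturbations of the vector and of those members.
- **(F2)** If a vector of $K^l$ is a nonnegative real combination, in $K_{\mathbb R}^l$, of vectors of $K^l$, then it is a nonnegative rational combination of them. This follows from Carathéodory's theorem and Cramer's rule.
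- **(F3)** A nonnegative rational is $\|s\|^2$ for a rational vector $s$, and a rational positive definite matrix is $B^TB$ for a rational rectangular matrix $B$. Both representations can be found in polynomial time: diagonalize, write $a/b=ab/b^2$, and expand $ab$ in binary.
- **(F4)** If a convex function is invariant under an affine involution and has a minimizer, then it has a minimizer fixed by the involution.

## 3 Convex quadratic programs over the rationals

**Theorem 2.** *Let $f_1,\dots,f_m$ be convex rational polynomials of degree at most two, and let $c$ be a rational vector. Suppose that $\beta=\min\{c^Tx: f_j(x)\le0\ \forall j\}$ is attained. Then $\beta$ is the smallest real root of its minimal polynomial.*

*Proof.* *(i) Removing the slack constraints.* Let $O$ be the optimal set, and let $I$ index the constraints that vanish on all of $O$. By averaging, some $x^\circ\in O$ satisfies every other constraint strictly.

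The program with only the constraints in $I$ agrees with the original near $x^\circ$. By convexity it has value $\beta$, and its optimal set lies in the affine hull $\operatorname{aff}O$. The polynomials $f_j$, $j\in I$, and $c^Tx-\beta$ vanish on the convex set $O$, hence on $\operatorname{aff}O$. The new optimal set is therefore exactly $\operatorname{aff}O$.

*(ii) Isolating a solution.* Write $f_j=x^TH_jx+b_j^Tx+e_j$ with $H_j\succeq0$. If $f_j$ vanishes along a line with direction $v$, then $v^TH_jv=0$, so $H_jv=0$ and $b_j^Tv=0$. Thus the direction space of $\operatorname{aff}O$ is the rational subspace

$$N=\{v: c^Tv=0,\ H_jv=0,\ b_j^Tv=0\ \ \forall j\in I\}.$$

Consider the rational system $x\perp N$, $f_j(x)=0$ for $j\in I$. All its real solutions satisfy $c^Tx\ge\beta$, and exactly one, $x^*$, satisfies equality.

*(iii) Conjugating.* The number field $K=\mathbb Q(x^*)$ contains $\beta$. A real embedding $\sigma$ of $K$ sends $x^*$ to a real solution of the system. Hence $\beta_\sigma\ge\beta$, with equality only for the inclusion. By Lemma 1 with $F=\mathbb Q(\beta)$, every real conjugate of $\beta$ is such a $\beta_\sigma$. ∎

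### 3.1 From quadratic programs to segments

In the rest of the paper, a *unit segment* is an axis-parallel segment of length one with rational endpoints.

**Lemma 3.** *Let $G$ be rational and positive definite. Let $g_1,\dots,g_n$ be nonnegative rational quadratic polynomials in $(x,w)\in\mathbb R^k\times\mathbb R^m$. Suppose that each has quadratic part $x^TGx+\|w\|^2$, or $x^TGx+\|w\|^2-w_i^2$ for some $i$. One can construct in polynomial time $2n$ unit segments with*

$$\inf_{x,w}\max_l g_l\ \le\ r^{*2}\ \le\ \inf_{x,\ \|w\|_\infty\le1/2}\max_l g_l .$$

*Proof.* Write $G=B^TB$ using (F3). If $w_i^2$ is absent from $g_l$, nonnegativity excludes a linear term in $w_i$. Completing squares gives rational data with

$$g_l=\|Bx-Bx_l\|^2+\sum_j(w_j-w_{l,j})^2+\|s_l\|^2,$$

where the sum omits the absent index, if there is one. Pad the vectors $s_l$ to a common length.

Work in coordinates $(x',w,y,\tau)$. For each $l$ and each sign, fix $x'=Bx_l$, $y=\pm s_l$, and $w_j=w_{l,j}$ for the indices present. If an index $i$ is absent, let $|w_i|\le\frac12$ and $\tau=0$. Otherwise let $\pm\tau\in[0,1]$.

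Negating $(y,\tau)$ permutes these segments, and on all of them $x'$ lies in the range of $B$. By (F4) and orthogonal projection, some optimal center has the form $(Bx,w,0,0)$. The squared distance from such a point to the two segments of $g_l$ is at least $g_l(x,w)$, with equality when $\|w\|_\infty\le\frac12$. ∎

Segments can also enforce nonconvex equations exactly, provided that the Lagrange multipliers are small.

**Theorem 4.** *Let $P_i(x)=\langle a_i,x\rangle^2-\ell_i(x)$ for $i\in[m]$, with $a_i$ rational and $\ell_i$ rational affine. Let $Q_1,\dots,Q_s$ be rational quadratic polynomials with a common quadratic part. Let $\Lambda\ge\max\{m,2\}$ be an integer such that, for all $i,j,x$,*

$$\|a_i\|\le\Lambda,\qquad |\ell_i(x)|\le\Lambda(1+\|x\|^2),\qquad Q_j(x)\ge(1+\|x\|^2)/\Lambda .$$

*Put $Z=\{x:\|x\|\le\Lambda,\ P_i(x)=0\ \forall i\}$ and $\varepsilon=1/(100\Lambda^9)$. One can construct in polynomial time unit segments with the following properties.*

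1. *For every $p\in Z$, we have $\frac12\min Q_1\le r^{*2}\le\max_jQ_j(p)$.*
2. *If $p\in Z$, $\mu$ is a probability vector, and $\sum_j\mu_j\nabla Q_j(p)=\sum_i\nu_i\nabla P_i(p)$ with all $|\nu_i|\le\varepsilon$, then $r^{*2}\ge\sum_j\mu_jQ_j(p)$.*

*Proof.* *(i) Construction.* Set $\theta=1/(5\Lambda^4)$ and $\eta=4\Lambda^3\theta$, so that $\varepsilon=\theta^2/(4\Lambda)$. Define

$$E_i=w_i-\theta\langle a_i,x\rangle,\qquad R_i=w_i^2-\theta^2\ell_i(x),$$

$$F_j=Q_j+\varepsilon\sum_iP_i+\sum_i\big(w_i^2-\theta^2\langle a_i,x\rangle^2\big).$$

Take the family of all polynomials $F_j$, $F_j-R_i$ and $F_j\pm\eta E_i$. Using $w_i^2\pm\eta w_i\ge-\eta^2/4$, each of them is at least

$$Q_j-\theta^2(\Lambda+\Lambda^3+4\Lambda^4+4\Lambda^6)(1+\|x\|^2)\ \ge\ Q_j/2 .$$

Hence they are nonnegative, their common quadratic part in $x$ is positive definite, and Lemma 3 applies.

For $p\in Z$, put $w_i^*=\theta\langle a_i,p\rangle$. Then $|w_i^*|\le\theta\Lambda^2\le\frac12$. At $(p,w^*)$ all $E_i$ and $R_i$ vanish, and $F_j=Q_j(p)$. This proves property 1.

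*(ii) The lower bound.* The identity $R_i-\theta^2P_i=E_i\cdot(w_i+\theta\langle a_i,x\rangle)$ gives $\nabla R_i-\theta^2\nabla P_i=2w_i^*\nabla E_i$ at $(p,w^*)$. Put $\lambda_i=(\varepsilon+\nu_i)/\theta^2\in[0,\frac1{2\Lambda}]$. Then

$$L=\sum_j\mu_jF_j-\sum_i\lambda_iR_i-\sum_i2(1-\lambda_i)w_i^*E_i$$

is stationary at $(p,w^*)$. Since $\sum\lambda_i\le\frac12$ and $\sum2|w_i^*|/\eta\le\frac12$, the polynomial $L$ is a convex combination of members of the family. It is therefore convex, with minimum $\sum\mu_jQ_j(p)$, and it bounds their maximum from below. ∎

## 4 Smallest intersecting balls

**Theorem 5.** *For $\rho>0$ the following are equivalent.*

- *(a) $\rho$ is admissible.*
- *(b) $\rho$ is the SIB radius of a family of rational objects, possibly of mixed types.*
- *(c) $\rho$ is the SIB radius of a family of unit segments.*
- *(d) $\rho$ is the SIB radius of two rational ellipsoids.*
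- *(e) $\rho$ is the SIB radius of a rational point and two rational simplices.*

Each of (c), (d) and (e) implies (b). Under (b), $\rho^2$ is the minimum of $t$ subject to $\|z-v_i\|^2\le t$ and $v_i\in\Omega_i$. Membership is expressed by rational convex quadratic inequalities, using barycentric variables for polytopes and reduced polytopes. Theorem 2 gives (a).

The next three subsections derive (c), (d) and (e) from (a). Throughout them, $\beta=\rho^2$ and $K=\mathbb Q(\beta)$.

### 4.1 Segments, AABBs and polytopes

A unit segment is an AABB, a polytope and a reduced polytope, so (c) covers all three types.

*Proof of (a)⇒(c).* If $\beta$ is rational, apply Lemma 3 to $x^2+\beta$. Otherwise let $\beta$ have degree $k+1$, and put $p=(\beta,\dots,\beta^k)$.

*(i) The equations.* For each rational $a$ there is a unique rational affine $\ell$ with $\langle a,p\rangle^2=\ell(p)$. Let the $P_i$ be the resulting polynomials as $a$ ranges over the unit coordinate vectors and their pairwise sums.

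Their span contains $x_1x_j-x_{j+1}$ for $j<k$. It also contains the polynomial $x_1x_k-\ell(x)$ that restricts, on the curve $(t,\dots,t^k)$, to the minimal polynomial $f(t)$ of $\beta$. A vector orthogonal to the gradients of the first group at $p$ is tangent to this curve. Since $f'(\beta)\ne0$, the gradients $\nabla P_i(p)$ span $\mathbb R^k$.

*(ii) A real objective.* Take the vectors $p^\sigma-p$ for real $\sigma\ne0$, and the real and imaginary parts of $p^\sigma-p$ for complex $\sigma$. By the Vandermonde determinant they form a basis of $\mathbb R^k$. Define a quadratic form $q$ by making different places orthogonal and prescribing the following blocks.

- At a real place, give the vector squared length $\beta_\sigma-\beta$. This is positive by admissibility.
- At a complex place with $\beta_\sigma-\beta=u+iv$, use the Gram matrix $\begin{pmatrix}M+u&v/2\\ v/2&M\end{pmatrix}$ with $M$ large.

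Then $q$ is positive definite. The polynomial $Q^*(x)=\beta+q(x-p)$ satisfies $\nabla Q^*(p)=0$, and $Q^*(p^\sigma)=\beta_\sigma$ at every place.

*(iii) A rational objective.* In a $\mathbb Q$-basis of $K$, the condition $Q(p)=\beta$ in $K_{\mathbb R}$ is a rational linear system in the coefficients of $Q$. Since $Q^*$ is a real solution, there are rational solutions $Q$ arbitrarily close to it.

Fix $\Lambda\ge\|p\|$ such that the hypotheses of Theorem 4 hold for all $Q$ near $Q^*$. For $Q$ close enough, step (i) expresses $\nabla Q(p)$ with multipliers $|\nu_i|\le\varepsilon$. Theorem 4 with $s=1$ gives $r^{*2}=Q(p)=\beta$. ∎

### 4.2 Ellipsoids

The distance from a point to an ellipsoid is governed by a rational function with positive residues. We first construct that function.

**Lemma 6.** *There are $t\in K$, a rational $u$ with $0<u<t$, and finitely many positive rationals $w_j,h_j$ such that $S(x)=\sum_jw_j/(x+h_j)$ satisfies*

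$$-S'(t)=\beta,\qquad S(u)-S(t)=t\beta. \tag{1}$$

*Proof.* For $t\in K_{\mathbb R}$ and real $u,h>0$, put

$$\Gamma(h)=\Big(\frac1{(t+h)^2},\ \frac1{u+h}-\frac1{t+h}\Big)\in K_{\mathbb R}^2,\qquad T=(\beta,t\beta),$$

whenever $t+h$ is invertible. It suffices to find $t\in K_{\mathbb R}$ and $u\in(0,t_0)$ such that $T$ is interior to the cone generated by the vectors $\Gamma(h)$. Indeed, (F1) then lets us move $t$ into $K$, and $u$ and the finitely many relevant $h$ into $\mathbb Q$. The weights are supplied by (F2).

*(i) Real places.* Suppose there are $s$ real places. Take $\gamma$ slightly larger than $\beta$, and set $t_\sigma=1/(\gamma-\beta_\sigma)$ at these places. Then $t_0>0$, and by admissibility the other $t_\sigma$ are negative. They are distinct, and we may assume $\sum t_\sigma>1/\gamma$.

Choose $2s$ further distinct negative numbers $-g_l$, and $m>0$ with $\sum t_\sigma-2sm=1/\gamma$. Let

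$$F(x)=\sum_{\sigma\text{ real}}\frac{t_\sigma}{x-t_\sigma}-\sum_{l=1}^{2s}\frac m{x+g_l}.$$

This function has $N=3s-1$ negative poles, each with negative residue. It behaves as $1/(\gamma x)$ at infinity, so its numerator has degree $N$. It crosses zero upwards to the left of all poles, and between any two consecutive negative poles. These zeros $-h_1,\dots,-h_N$ are therefore all its zeros, and they are simple. Consequently, for some constant $c$,

$$1/F(x)=\gamma x-c-1+S(x),\qquad S(x)=\sum_{j=1}^N\frac{w_j}{x+h_j},\quad w_j>0 .$$

At $t_\sigma$ the function $1/F$ vanishes and has derivative $1/t_\sigma=\gamma-\beta_\sigma$. This gives

$$-S'(t_\sigma)=\beta_\sigma,\qquad c-S(t_\sigma)=t_\sigma\beta_\sigma.$$

Since $F(0)<-1$, we have $S(0)>c>S(t_0)$. Choose $u\in(0,t_0)$ with $S(u)=c$. Then $T=\sum w_j\Gamma(h_j)$ at the real places.

These components of the $\Gamma(h_j)$ span $\mathbb R^{2s}$. Indeed, a nonzero linear functional applied to them gives a nonzero rational function of $h$ whose numerator has degree at most $2s-1<N$.

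*(ii) Complex places.* Represent each complex place so that $\operatorname{Im}\beta_\sigma<0$. Choose distinct numbers $b_\sigma>0$, different from all $h_j$ and from $-t_\tau$ for real $\tau$. Set $t_\sigma=-b_\sigma+i\eta$. As $\eta\downarrow0$, three kinds of elements of the cone converge.

1. The vectors $\Gamma(h_j)$ tend to vectors whose components at all complex places are real.

2. The vector $\eta^2\Gamma(b_\sigma+\eta x)$ tends to $((x+i)^{-2},0)$ at $\sigma$, and to zero at the other places. For $x=0,\pm2$ the first components are $-1$ and $(3\mp4i)/25$, which positively span $\mathbb C$.

3. For large $|X|$, choose $c_x\ge0$ of order $1/|X|$, for $x=0,\pm2$, with $|X|(X+i)^{-2}+\sum c_x(x+i)^{-2}=0$. Then
$$\eta\Big(|X|\,\Gamma(b_\sigma+\eta X)+\sum_xc_x\Gamma(b_\sigma+\eta x)\Big)$$
tends to $(0,\zeta_X)$ at $\sigma$, and to zero elsewhere. Here $\zeta_X=-|X|/(X+i)-\sum c_x/(x+i)$ lies in the open upper half-plane and tends to $\mp1$ as $X\to\pm\infty$.

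The limit of $T-\sum w_j\Gamma(h_j)$ vanishes at the real places. At a complex place, its second component has imaginary part $-b_\sigma\operatorname{Im}\beta_\sigma>0$. For a large fixed $X$, that component is a strictly positive combination of the $\mathbb R$-independent numbers $\zeta_X$ and $\zeta_{-X}$.

Thus the limit of $T$ is a strictly positive combination of finitely many limit vectors that span $K_{\mathbb R}^2$. By (F1), $T$ is interior to the cone for small $\eta>0$. ∎

*Proof of (a)⇒(d).* By splitting each $w_j$ into rational squares and repeating $h_j$, we may assume $w_j=b_j^2$ with $b_j$ rational. Define

$$P(z)=\sum_j(h_jz_j^2-2b_jz_j)+S(u),\qquad p_j=\frac{b_j}{t+h_j}.$$

By (1), $\|p\|^2=\beta$ and $P(p)=S(u)-S(t)-t\beta=0$. Also $\nabla P(p)=-2tp\ne0$. Convexity gives

$$\|z\|^2+P(z)/t\ge\beta\quad\text{for all }z. \tag{2}$$

Hence $E=\{P\le0\}$ is a full-dimensional rational ellipsoid at distance $\rho$ from the origin. By (F4), the SIB of $E$ and $-E$ has radius $\rho$. ∎

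### 4.3 Three polytopes

*Proof of (a)⇒(e).* Keep the preceding notation, and put $a_j=1+h_j/u>1$ and $q_j=b_j/(u+h_j)$. Expanding shows that

$$\|z\|^2+P(z)/u=\sum_ja_j(z_j-q_j)^2 .$$

Give the space of pairs $(z,y)$ the squared norm $\sum_j\big(a_jz_j^2+\frac{a_j}{a_j-1}y_j^2\big)$. By (F3), it has a rational isometric embedding in a standard Euclidean space.

Take the point $(q,0)$ and the two subspaces $y=\pm z$. The reciprocals of the two weights in coordinate $j$ sum to one, so the squared distance from $(z,0)$ to either subspace is $\|z\|^2$. By (F4),

$$r^{*2}=\min_z\max\{\|z\|^2,\ \|z\|^2+P(z)/u\}.$$

Both terms equal $\beta$ at $p$. Their average with weights $1-u/t$ and $u/t$ is at least $\beta$ everywhere, by (2). Hence $r^*=\rho$.

Finally, replace each subspace by a rational simplex within it that contains its nearest point to $(p,0)$. This leaves $r^*$ unchanged and completes the proof of Theorem 5. ∎

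### 4.4 Balls

As in [1], balls of radius zero are allowed. The degree bound below follows the familiar computation for enclosing balls [18].

**Proposition 7.** *The SIB radii of rational balls are exactly the admissible numbers of degree at most two.*

*Proof.* *(i) Necessity.* An optimal center $z$ lies in the convex hull of affinely independent centers $c_i$ with $\|z-c_i\|=r^*+r_i$. These balls alone have the same SIB radius. Subtracting the squared equations and solving in the affine hull gives $z=u+r^*v$ with $u,v$ rational.

Thus $r^*$ is a root of $\|u+rv-c_1\|^2-(r+r_1)^2$. This polynomial is nonzero, since otherwise a smaller $r$ would also be feasible for these balls. Admissibility follows from Theorem 5.

*(ii) Sufficiency.* An admissible number of degree at most two is $\sqrt a-b$ or $b-\sqrt a$, with rational $a>0$ and $b\ge0$. In the first case, take two balls of radius $b$ centered at $\pm s$, where $\|s\|^2=a$.

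For $\rho=b-\sqrt a$, choose a rational $k>1$ with $b/\sqrt a<k^2<b^2/a$. Put $b'=b(1-k^{-2})$ and $x=k(\rho-b')<0$, and take a rational $c>-x$. Choose rational vectors with

$$\|s\|^2=(k^2-1)(b^2/k^2-a),\qquad \|s'\|^2=\|s\|^2+(k^2-1)c^2+2ckb'.$$

Then $x^2+\|s\|^2=\rho^2$ and $(x+c)^2+\|s'\|^2=(\rho+kc)^2$. So $(x,0)$ is at distance $\rho$ from the points $(0,\pm s)$ and from the balls of radius $kc$ centered at $(-c,\pm s')$. It lies in the convex hull of the four centers, and is therefore optimal. ∎

## 5 Soft-margin SIB

### 5.1 Points

For points, Soft-SIB is the $\ell_1$-loss support vector data description of [1]. With $C=1/n$, its value is the mean distance to a geometric median.

**Theorem 8.** *A number $\alpha>0$ is the Soft-SIB value of a family of rational points if and only if $1/\alpha$ is admissible. Every such value is attained with $C=1/n$.*

*Proof.* Put $\beta=\alpha^2$. The condition says that all real conjugates of $\beta$ lie in $(0,\beta]$. Steps (i) and (ii) prove necessity, and the remaining steps prove sufficiency.

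*(i) Reduction to a weighted median.* The objective is piecewise linear in $r$, so some optimum $(z,r)$ has $r=0$ or $r=\|z-p_j\|$ for an input point $p_j$. If $r=0$, then $\alpha=\min_x C\sum\|x-p_i\|$.

Otherwise let $I$ index the points farther than $r$ from $z$. Optimality in $r$ gives $1-C|I|\ge0$. Let $A$ be the rational affine subspace of points equidistant from all inputs at distance $r$ from $z$. For $x\in A$ near $z$, the objective with radius $\|x-p_j\|$ equals

$$(1-C|I|)\|x-p_j\|+C\sum_{i\in I}\|x-p_i\|.$$

By convexity, $\alpha$ is the minimum of this function on $A$. Split each weight equally between its point and the reflection of that point in $A$. By (F4), the constraint $x\in A$ can then be dropped.

In either case, after renaming, $\alpha=\min_x\sum w_i\|x-p_i\|$ with rational points and positive rational weights.

*(ii) Conjugates of a weighted median.* If an input point is optimal, then $\alpha$ is a sum of square roots of rationals. Its conjugates are real, nonzero and at most $\alpha$ in absolute value, as required.

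Otherwise the points are not collinear and the minimizer $z$ is unique. With $d_i=\|z-p_i\|$, it satisfies $\sum w_i(z-p_i)/d_i=0$. Let $\sigma$ be a real embedding of $\mathbb Q(z,\beta)$, and extend it to the numbers $d_i$. Their images are real, because their squares are $\|z^\sigma-p_i\|^2$. Hence $u_i=(z^\sigma-p_i)/\sigma(d_i)$ are real unit vectors with $\sum w_iu_i=0$, and

$$\sigma(\alpha)=\sum w_i\langle u_i,z^\sigma-p_i\rangle=\sum w_i\langle u_i,z-p_i\rangle .$$

It follows that $0<\beta_\sigma\le\beta$. Equality forces each $u_i$ to be parallel to $z-p_i$. Then $z^\sigma$ lies on every line joining $z$ to an input point, so $z^\sigma=z$. By Lemma 1, every real conjugate of $\beta$ is such a $\beta_\sigma$.

*(iii) A cone of candidate distances.* Conversely, suppose that all real conjugates of $\beta$ lie in $(0,\beta]$. If $\beta$ is rational, take two points $\pm s$ with $\|s\|^2=\beta$. Otherwise let $K=\mathbb Q(\beta)$ have degree $k+1$.

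Label the standard basis of $\mathbb R^k$ by one vector $e_\sigma$ for each real place $\sigma\ne0$, and two vectors $e_\sigma,e'_\sigma$ for each complex place. Define $p\in K_{\mathbb R}^k$ by

$$p^0=0,\qquad p^\sigma=e_\sigma\ \ (\sigma\ne0\text{ real}),\qquad p^\sigma=e_\sigma+ie'_\sigma\ \ (\sigma\text{ complex}).$$

The element $1$ and the coordinates of $p$ form a basis of $K_{\mathbb R}$. Hence each $\xi\in K_{\mathbb R}$ determines unique $a\in\mathbb R^k$ and $\kappa\in\mathbb R$ with

$$\beta\xi^2=\langle p-a,p-a\rangle+\kappa. \tag{3}$$

Call $\xi$ *good* if it is invertible, $\xi_0>0$ and $\kappa>0$. We claim that $(1,0)$ is interior to the cone in $K_{\mathbb R}^{k+1}$ generated by the vectors $(\xi,(p-a)/\xi)$ with $\xi$ good.

*(iv) Proof of the claim.* Consider a real linear functional that is nonnegative on the cone and nonpositive at $(1,0)$. We must show that it is zero. On a generator it has the form $\sum_\sigma\psi_\sigma$, where

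$$\psi_\sigma=\operatorname{Re}\big(A_\sigma\xi_\sigma+\langle B_\sigma,p^\sigma-a\rangle/\xi_\sigma\big)$$

and $A_\sigma,B_\sigma$ are real at real places.

Put $s=(\|a\|^2+\kappa)^{1/2}$, and let $a_\sigma,a'_\sigma$ denote the coordinates of $a$. Equation (3) says that $\beta_\sigma\xi_\sigma^2$ equals

$$s^2\ \ (\sigma=0),\qquad s^2+1-2a_\sigma\ \ (\sigma\ne0\text{ real}),\qquad s^2-2(a_\sigma+ia'_\sigma)\ \ (\sigma\text{ complex}).$$

The real $\beta_\sigma$ are positive. Thus every pair $(a,s)$ with $\|a\|<s$ for which these quantities are nonzero arises from a good $\xi$, and the signs of the $\xi_\sigma$, $\sigma\ne0$, are free. Therefore

$$\psi_0\ \ge\ \sum_{\sigma\ne0}|\psi_\sigma|. \tag{4}$$

We may drop terms on the right, and extend the inequality by continuity to wherever the remaining terms are defined.

First take $a=sv$ with $\|v\|<1$, and let $s\to0$. Then $\psi_0\ge0$ gives $\langle B_0,v\rangle\le0$ for all such $v$. So $B_0=0$, $A_0\ge0$ and $\psi_0=A_0s/\alpha$.

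Next let $\sigma$ be complex, and consider a pair with $a'_\sigma=0$ and $\|a\|^2<2a_\sigma=s^2$. By varying $s$ and $a'_\sigma$ we can let $\xi_\sigma$ approach zero from any direction, while $\psi_0$ stays bounded. Hence $\langle B_\sigma,p^\sigma-a\rangle=0$. This holds on an open subset of the hyperplane $a'_\sigma=0$, which forces $B_\sigma=0$.

Now take $a=sv$ and $s\to0$ again. By the choice of $v$, the ratio $\xi_\sigma/\sqrt s$ has a nonzero limit of any desired argument, whereas $\psi_0=O(s)$. Hence $A_\sigma=0$ at every complex place.

Finally, take $a=0$ and $s\to\infty$ in (4). With sums over the real places $\sigma\ne0$, we obtain

$$A_0\ge\sum|A_\sigma|\sqrt{\beta/\beta_\sigma}.$$

The value at $(1,0)$ is $A_0+\sum A_\sigma\le0$, and every $\beta_\sigma$ in the sum is less than $\beta$. So $A_0$ and all $A_\sigma$ vanish. Then (4) forces the remaining $B_\sigma$ to vanish. The claim follows.

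*(v) A rational instance.* By (F1), finitely many good elements $\xi^{(j)}$ suffice. The solution $(a,\kappa)$ of (3) depends continuously on $(p,\xi)$, so we may move $p$ into $K^k$ and each $\xi^{(j)}$ into $K$. The corresponding $a^{(j)}$ and $\kappa^{(j)}>0$ are then rational. By (F2) there are rationals $w_j\ge0$ with

$$\sum_jw_j\xi^{(j)}=1,\qquad\sum_jw_j\,\frac{p-a^{(j)}}{\xi^{(j)}}=0 .$$

Choose rational vectors with $\|s_j\|^2=\kappa^{(j)}$, and take the points $(a^{(j)},\pm s_j)$ with integer multiplicities proportional to $w_j$. By (3), their distances from the real point $(p,0)$ are $\alpha\xi^{(j)}>0$. The second identity says that $(p,0)$ is a geometric median. The first says that its mean distance is $\alpha/\sum w_j$. Scaling by the rational number $\sum w_j$ finishes the proof. ∎

### 5.2 AABBs

With boxes, the two opposite restrictions can be combined, and neither survives.

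**Theorem 9.** *The Soft-SIB values of rational AABBs are exactly the positive real algebraic numbers.*

*Proof.* Every value is algebraic by Section 2.1. Conversely, let $\alpha>0$ be algebraic and put $K=\mathbb Q(\alpha)$.

*(i) Splitting the target.* By density, choose $\gamma\in K$ slightly below $\alpha$ at place $0$ and close to zero at the other places. Arrange also that no component of $\gamma$ or of $\rho=\alpha-\gamma$ has zero real part. Then $|\gamma_\sigma|<\gamma$ and $|\rho_\sigma|>\rho>0$ for $\sigma\ne0$, and no conjugate of $\gamma^2$ or $\rho^2$ is negative. Hence $\rho$ and $1/\gamma$ are admissible.

*(ii) A product instance.* After scaling, the proof of Theorem 8 gives $n$ points with least total distance $\gamma$, whose median is at some distance $\delta>0$ from the nearest of them. Choose an integer $m\ge\rho/\delta$. By Theorem 5, take unit segments with SIB radius $\rho/m$, and repeat each of them $m$ times.

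Work in the product of the two spaces. Multiply each object by a rational box in the other factor that contains the optimal center there. All resulting objects are AABBs.

For $C=1/(n+m)$, the objective at a fixed center, minimized over $r$, is the mean of the $n+m$ largest distances. The sum of these distances is always at least $\gamma+m(\rho/m)=\alpha$. Equality holds at the pair of optimal centers, since $\rho/m\le\delta$. Scaling by $n+m$ gives the value $\alpha$. ∎

## 6 Exact computation

A *straight-line program* is a sequence $c_0=1,c_1,\dots,c_N$ in which each later term is specified as the sum, difference or product of two earlier ones. Let $D$ denote the diameter of an SIB instance. The running time in [1] depends on the ratio $D/r^*$, which stays bounded in our reduction.

**Theorem 10.** *Let $M$ be a matrix whose entries are given as terms of a straight-line program. One can construct in polynomial time unit segments with $D/r^*\le8$, such that $r^*<1$ if and only if the strict system $My<0$ has a real solution.*

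*Proof.* Below, $\delta>0$ is a small rational, and $\mathrm{poly}$ denotes a polynomial in the input size that does not depend on $\delta$.

*(i) Running the program on a quadric.* We define vectors $x_t,u_t\in\mathbb R^{N+1}$ and matrices $Y_t$ for $0\le t\le N$. Matrices carry the Frobenius norm. Put $x_0=\delta e_0$ and $x_t=A_t(Y_{t-1})$, where $A_t$ is the following linear map.

- Coordinate $i<t$ is $Y_{0i}/3$.
- Coordinate $t$ is $Y_{ab}/3$ if $c_t=c_ac_b$, and $(Y_{0a}\pm Y_{0b})/3$ if $c_t=c_a\pm c_b$.
- The later coordinates are zero.

Each $A_t$ has operator norm at most one. Impose the equations

$$u_t=x_t-Y_tx_t,\qquad Y_t=x_tu_t^T. \tag{5}$$

They have a unique real solution $v^*$ in the variables $v=(u_t,Y_t)_t$, namely

$$u_t=\frac{x_t}{1+\|x_t\|^2},\qquad Y_t=\frac{x_tx_t^T}{1+\|x_t\|^2}.$$

At this solution $\|u_t\|^2+\|Y_t\|^2=\langle x_t,u_t\rangle\le\|x_t\|^2$. By induction, $\|x_t\|\le\delta$ and $u_N=\lambda(c_0,\dots,c_N)$ for some $\lambda>0$. Moreover, $v^*$ is a zero of

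$$S(v)=\sum_t\big(\|u_t\|^2+\|Y_t\|^2-\langle x_t,u_t\rangle\big)=v^THv-\delta u_{0,0},$$

where $H\succeq\frac12I$ is independent of $\delta$.

*(ii) The data for Theorem 4.* Add a square matrix $V$ of variables, the vector $y$, and a matrix $W$ of the same shape as $M$. Let $v_{\tau(j,l)}$ be the coordinate of $u_N$ that equals $\lambda M_{jl}$ at $v^*$. The $P_i$ are the differences of the two sides in three groups of equations:

1. the equations (5), made affine by replacing each product $v_av_b$ with $V_{ab}$;
2. $v_a^2=V_{aa}$, and $(v_a+v_b)^2=V_{aa}+V_{bb}+2V_{ab}$ for ordered pairs $a\ne b$;
3. $(v_\tau+y_l)^2=V_{\tau\tau}+2W_{jl}$, where $\tau=\tau(j,l)$.

Their solutions have $v=v^*$, $V=vv^T$, $y$ arbitrary, and $W_{jl}=\lambda M_{jl}y_l+y_l^2/2$. For each row $j$ put

$$Q_j=1+S(v)+\operatorname{tr}(V^THV)-\delta u_{0,0}\operatorname{tr}V+\|y\|^2+\|W\|^2+\delta\sum_lW_{jl}.$$

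On the solution set, the terms in $v$ and $V$ sum to $S(v)(1+\|v\|^2)=0$. For $\delta\le1/\mathrm{poly}$, we have $Q_j\ge\frac14(1+\|(v,V,y,W)\|^2)$ everywhere. Theorem 4 therefore applies with $\Lambda=\mathrm{poly}$, and gives $r^{*2}\ge\frac18$. Since the segments have length one, $D\le2(r^*+1)\le8r^*$.

*(iii) Solvable systems.* Suppose $My^\circ<0$. On the solution set, $y=ty^\circ$ gives $Q_j=1+\delta\lambda t(My^\circ)_j+O(t^2)$. For small $t>0$ all these values are less than one. Hence $r^*<1$.

*(iv) Unsolvable systems.* Otherwise Gordan's theorem gives a probability vector $\mu$ with $M^T\mu=0$. Let $p$ be the solution with $y=0$. Then $Q_j(p)=1$, and both $\|p\|$ and $\|\nabla Q_j(p)\|$ are at most $\mathrm{poly}\cdot\delta$.

The Jacobian of the $P_i$ with respect to $(v,V,W)$ is square. At the origin with $\delta=0$ it is invertible: the second group determines $V$, the first then determines $v$, and the third determines $W$. By Cramer's rule its inverse has norm at most $2^{\mathrm{poly}}$. The Jacobian at $p$ differs from it by at most $\mathrm{poly}\cdot\delta$.

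Fix $\delta=2^{-\mathrm{poly}}$ sufficiently small, independently of $\mu$. Then the $(v,V,W)$-components of

$$\sum_j\mu_j\nabla Q_j(p)=\sum_i\nu_i\nabla P_i(p)$$

can be solved with all $|\nu_i|\le\varepsilon$. The $W_{jl}$-component gives $\nu_{jl}=-\delta\mu_j/2$ for the third group. The $y_l$-component then reads $0=-\delta\lambda\sum_j\mu_jM_{jl}$, which holds. Theorem 4 yields $r^*\ge1$. ∎

**Corollary 11.** *Deciding whether $r^*<1$ for unit segments is PosSLP-hard, and mean-payoff games reduce to it in polynomial time.*

*Proof.* An integer $c$ is positive exactly when $y<0$, $cy<0$ is solvable.

Mean-payoff games are polynomial-time equivalent to the solvability of systems $x_a\le\max\{x_b,x_c\}+k$ in $n$ integer variables, with integer offsets given in binary [19, 20]. Following the idea of [14], put $B=2^n$ and consider

$$y>0,\qquad y_a<B^k(y_b+y_c).$$

After clearing negative powers, the coefficients have short programs by repeated squaring. A solution $x$ gives the solution $y_a=B^{x_a}$.

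Conversely, given $y$, keep in each constraint the index of the larger of $y_b,y_c$. A simple cycle of total offset $w$ in the resulting difference constraints satisfies $1<2^nB^w$, so $w\ge0$. These constraints therefore have an integer solution. ∎

## 7 Discussion

We have determined the SIB radii for each of the five input types of [1], and the Soft-SIB values for points, boxes and polytopes. The passage from two polytopes to three, or from points to unit segments, takes the problem from rational squared radii to every positive value that a rational convex quadratically constrained program can have.

Our constructions let the dimension grow with the target number. We do not know which reciprocals of admissible numbers are costs of geometric medians in the plane, and we have not determined the Soft-SIB values for balls or ellipsoids.

The precise complexity of exact SIB also remains open. It lies in the existential theory of the reals, which a recent preprint places in the counting hierarchy [21]. A quasipolynomial algorithm for mean-payoff games has been announced [22], but by Corollary 11 such an algorithm for exact SIB would also give one for PosSLP.

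## References

1. Zheng, J., Tan, T.-S.: Approximation algorithms for smallest intersecting balls. arXiv:2406.11369 (2024)
2. Zheng, J., Tan, T.-S.: Smallest intersecting and enclosing balls. arXiv:2504.18178 (2025)
3. Kozlov, M.K., Tarasov, S.P., Khachiyan, L.G.: The polynomial solvability of convex quadratic programming. USSR Comput. Math. Math. Phys. 20 (1980)
4. Bhattacharya, B.K., Jadhav, S., Mukhopadhyay, A., Robert, J.-M.: Optimal algorithms for some smallest intersection radius problems. In: Symposium on Computational Geometry (1991)
5. Jadhav, S., Mukhopadhyay, A., Bhattacharya, B.: An optimal algorithm for the intersection radius of a set of convex polygons. J. Algorithms 20 (1996)
6. Bajaj, C.: The algebraic degree of geometric optimization problems. Discrete Comput. Geom. 3 (1988)
7. Nie, J., Ranestad, K.: Algebraic degree of polynomial optimization. SIAM J. Optim. 20 (2009)
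8. Draisma, J., Horobeţ, E., Ottaviani, G., Sturmfels, B., Thomas, R.R.: The Euclidean distance degree of an algebraic variety. Found. Comput. Math. 16 (2016)
9. Slot, L., Steurer, D., Wiedmer, M.: Hesse's redemption: efficient convex polynomial programming. arXiv:2511.03440 (2025)
10. Lind, D.A.: The entropies of topological Markov shifts and a related class of algebraic integers. Ergodic Theory Dynam. Systems 4 (1984)
11. Allender, E., Bürgisser, P., Kjeldgaard-Pedersen, J., Miltersen, P.B.: On the complexity of numerical analysis. SIAM J. Comput. 38 (2009)
12. Tarasov, S.P., Vyalyi, M.N.: Semidefinite programming and arithmetic circuit evaluation. Discrete Appl. Math. 156 (2008)
13. Bodirsky, M., Loho, G., Skomra, M.: Reducing stochastic games to semidefinite programming. arXiv:2411.09646 (2024)
14. Schewe, S.: From parity and payoff games to linear programming. In: MFCS (2009)
15. Han, S.-P., Mangasarian, O.L.: Exact penalty functions in nonlinear programming. Math. Program. 17 (1979)
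16. Forsythe, G.E., Golub, G.H.: On the stationary values of a second-degree polynomial on the unit sphere. J. Soc. Indust. Appl. Math. 13 (1965)
17. Basu, S., Pollack, R., Roy, M.-F.: Algorithms in Real Algebraic Geometry. Springer (2006)
18. Fischer, K., Gärtner, B.: The smallest enclosing ball of balls: combinatorial structure and algorithms. Internat. J. Comput. Geom. Appl. 14 (2004)
19. Bezem, M., Nieuwenhuis, R., Rodríguez-Carbonell, E.: The max-atom problem and its relevance. In: LPAR (2008)
20. Atserias, A., Maneva, E.: Mean-payoff games and propositional proofs. In: ICALP (2010)
21. Meiburg, A.: $\exists\mathbb R\subseteq\mathsf{CH}$. arXiv:2610.10514 (2026)
22. OpenAI: Deterministic quasipolynomial-time mean-payoff games. Preprint, github.com/openai/math (2026)
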